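# Local Power Iterations Beyond the Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

LocalPower computes a truncated SVD by aggregating the workers' subspaces after every $p$ local power iterations. We ask how different the workers' matrices may be before it stops working. Let $\gamma$ be the relative eigengap and $\delta$ the relative distance between the local matrices and the global one. The original guarantee needs $\delta\lesssim\gamma/\sqrt d$. We prove that, for $2\le p\le1/\gamma$, the threshold is $\delta\approx\sqrt{\gamma/p}$ up to logarithms, provided that the method starts from one worker's eigenspace and is occasionally given a tiny random perturbation. Below this threshold it needs $\widetilde O(1/(p\gamma))$ rounds for every target rank, and its worst-case final error is $\Theta(p\delta^2/\gamma)$. With the original Gaussian start there is no dimension-free threshold, because Procrustes alignment can trap the iteration at arbitrarily small $\delta$. Our main tool shows that subspace iteration tolerates noise nearly as large as the eigengap when the noise depends smoothly on the iterate.

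## 1 Introduction

We consider computing the top $k$ right singular vectors of a matrix $A\in\mathbb R^{n\times d}$ whose rows are divided among $m$ workers. The distributed power iteration (DPI) communicates after every multiplication and needs $\widetilde O(1/\gamma)$ rounds. Li, Wang, Chen and Zhang (2021) proposed LocalPower, in which each worker makes $p$ iterations on its own data. The server then aligns the results by orthogonal Procrustes transformation (OPT) and averages them.

They proved that this saves a factor of $p$ in communication. With $k$ running columns, their assumption requires at least
$$\delta\lesssim\frac{\gamma}{\kappa\sqrt{kd}},$$
where $\kappa$ is the condition number of $A^\top A$. Their final error is linear in $\delta$. Under this assumption, however, each worker can find the answer to accuracy $O(\delta/\gamma)$ without communicating.

Cooperation is most needed when $\delta>\gamma$. Then every local top eigenvector may be orthogonal to the global one, and local iterations pull each worker toward a wrong answer. Do they still save communication?

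### 1.1 Our Contributions

We show that they do, and we determine how many of them one can afford.

- For $p\le1/\gamma$, the factor-$p$ saving holds up to logarithms whenever $p\delta^2\lesssim\gamma$. The dimension enters only through logarithms, and $\kappa$, $k$ and $m$ do not enter. The final error is $O(p\delta^2/\gamma)$, and a three-dimensional instance attains this order.
- The proof rests on a general theorem about noisy subspace iteration. The factor $1/\sqrt{kd}$ in the noise condition of Hardt and Price (2014) becomes an inverse polylogarithm if the noise has a small derivative. The noisy iteration need not be a gradient method.
- Our algorithm changes the initialization, and some change is necessary. From a Gaussian start, LocalPower with OPT can become orthogonal to the top eigenvector even though all workers share that eigenvector exactly.

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 states the upper bounds, Section 5 gives the hard instances, and Section 6 discusses consequences and limits. Proofs are in Appendices A and B, and related work is in Appendix C.

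## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the spectral norm and $\mathcal G$ for the manifold of rank-$k$ orthogonal projectors on $\mathbb R^d$, where $1\le k<d$. Put $P^\perp=I-P$. A tangent vector at $P\in\mathcal G$ has the form $H=X+X^\top$ with $X=P^\perp HP$, and $\|H\|=\|X\|$. For column-orthonormal $Z$ and $U$, let $\operatorname{dist}(Z,U)=\|ZZ^\top-UU^\top\|$. This is the sine of the largest principal angle.

**Distributed data.** Worker $i$ holds $M_i\succeq0$ and has weight $w_i>0$, with $\sum_iw_i=1$. The global matrix is $M=\sum_iw_iM_i$. It has eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$ and top-$k$ eigenvector matrix $U_k$. No bound below depends on $\sigma_d$. We fix $\gamma\in(0,1/2]$ such that $\sigma_{k+1}\le(1-\gamma)\sigma_k$.

## 3 Algorithms

**LocalPower.** For $p\ge2$, one round of LocalPower with OPT updates a column-orthonormal $Z\in\mathbb R^{d\times k}$ by
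$$Z^{(i)}=\operatorname{orth}(M_i^{p-1}Z),\qquad O^{(i)}=\arg\min_{O^\top O=I_k}\|Z^{(i)}O-Z^{(1)}\|_F,$$
$$Z\leftarrow\operatorname{orth}\Big(\sum_iw_iM_iZ^{(i)}O^{(i)}\Big).\tag{1}$$
We keep this round unchanged.

**Start and perturbations.** Given $\tau\in(0,1)$, let $L=\log(2d/\tau)$ and $N=\lceil C_1L^2\rceil$, where $C_1$ is a large constant.

> **Algorithm 1.**
> 1. Let $Z$ span a top-$k$ eigenspace of $M_1$.
> 2. For $j=0,1,2,\dots$, repeat the following $N$ times.
>    - The server draws $\Xi$ uniformly from $\{\Xi\in\mathbb R^{d\times k}:Z^\top\Xi=0,\ \|\Xi\|_F\le1\}$ and sets $Z\leftarrow\operatorname{orth}(Z+\tau\Xi)$.
>    - Run $2^j$ rounds of (1).

We call one repetition a *window*, and the $N$ windows with the same $j$ a *phase*. Let $Z_t$ be the output of round $t$. By $\tau=0$ we mean that the perturbations are omitted.

**Remark 1.** The perturbations cost no communication, and they cannot all be omitted. For small $\gamma$, take $k=1$, equal weights, and $M_{1,2}=\operatorname{diag}(1,1-\gamma,1-\gamma)\pm\operatorname{diag}(0,2\gamma,-2\gamma)$. The local top eigenvectors are $e_2$ and $e_3$, while the global one is $e_1$. The start $e_2$ is a fixed point of (1).

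## 4 Convergence Analysis

**Definition 1 (Heterogeneity and effective interval).** Let
$$\delta=\max_i\|M_i-M\|/\sigma_k,\qquad\bar p=\min\{p,1/\gamma\}.$$
In terms of the parameter $\eta$ of Li et al. (2021), $\delta=\eta\sigma_1/\sigma_k$.

**Assumption 1.** For a sufficiently small absolute constant $c>0$,
$$\bar p\,\delta^2L^{3/2}+\tau L^3\le c\gamma.$$

**Theorem 1 (Convergence beyond the eigengap).** *There is an absolute constant $C$ such that, under Assumption 1, the following holds for some $t_0\le CL^3/(\bar p\gamma)$. With probability at least $1-e^{-L^2}$, Algorithm 1 satisfies*
$$\operatorname{dist}(Z_t,U_k)\le e^{-\bar p\gamma(t-t_0)/18}+C\,\frac{\bar p\delta^2+\tau}{\gamma}\qquad\text{for all }t\ge t_0.$$
*If instead $\delta\le c\gamma$, the same bound holds deterministically with $\tau=0$ and $t_0=0$.*

The cost of a small $\tau$ is only logarithmic, so the terms containing $\tau$ can be made negligible. For example, if $\delta=\gamma^{3/4}$, one may take $p\approx\gamma^{-1/2}$ up to logarithms. Constant accuracy is then reached in $\widetilde O(\gamma^{-1/2})$ rounds, although the heterogeneity is far larger than the gap.

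We derive Theorem 1 from a result that does not involve workers. Let $B\succ0$, and let $P_*$ project onto its top-$k$ eigenspace. Put
$$S=(B-I)(B+I)^{-1},\qquad\mathcal R(x)=x^\top Sx/\|x\|^2.$$
Scale $B$ so that the $k$-th largest eigenvalue of $S$ is at least $g>0$ and the next is at most $-g$. One can take $g$ comparable to the relative eigengap of $B$. Let $\Phi_0(P)$ be the projector onto $B\operatorname{ran}P$, so that $\Phi_0$ is exact subspace iteration.

**Definition 2 (Regular region).** Let $a(P)$ be the minimum of $\mathcal R$ on $\operatorname{ran}P$, and let $b(P)$ be the minimum of $-\mathcal R$ on $\ker P$. Define
$$\Omega_\alpha=\{P\in\mathcal G:\ a(P)>-1+\alpha,\ b(P)>-1+\alpha\}.$$

This region need not be close to $P_*$. If $B$ has condition number $\kappa_B$ and $\alpha<2/(1+\kappa_B)$, it is all of $\mathcal G$.

**Definition 3 (Smooth noise).** A $C^1$ map $\Phi:\Omega_\alpha\to\mathcal G$ has *smooth noise $\nu$* if, for all $P\in\Omega_\alpha$ and all tangent vectors $H$ at $P$,
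$$\|\Phi(P)-\Phi_0(P)\|\le\nu,\qquad\|D\Phi(P)[H]-D\Phi_0(P)[H]\|\le\nu\|H\|.$$

**Theorem 2 (Subspace iteration with smooth noise).** *Fix $\alpha\in(0,1/8]$. There are constants $c,C,C_1$, depending only on $\alpha$, with the following property. Suppose that $\Phi$ has smooth noise $\nu$ on $\Omega_\alpha$ and*
$$\nu L^{3/2}+\tau L^3\le cg.$$
*Run step 2 of Algorithm 1 with $\Phi$ in place of (1), from any point of $\Omega_{2\alpha}$. For some $t_0\le CL^3/g$, with probability at least $1-e^{-L^2}$, all iterates are defined and*
$$\|Z_tZ_t^\top-P_*\|\le e^{-g(t-t_0)/3}+3(\nu+\tau)/g\qquad\text{for all }t\ge t_0.$$

The noise $\nu$ may be much larger than both $\tau$ and $g/\sqrt d$. Adversarial noise of that size could erase the overlap with $P_*$ that a perturbation or a random start supplies. Smooth noise cannot react strongly enough to such a small change of the iterate.

The main difficulty is $k>1$, where many directions are unstable at different rates. We measure them together by a soft maximum of Ritz values. If this potential barely changes during a window, the most unstable directions barely move, and the derivative of the window map is very large along them. A bounded map cannot have such a derivative for most perturbations. Hence the potential falls with constant probability.

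To apply Theorem 2, we show that (1) has smooth noise $O(\bar p^2\delta^2)$ relative to $B=M^p$. The first-order terms cancel because $\sum_iw_i(M_i-M)=0$. Comparing this noise with $g\asymp\bar p\gamma$ gives Assumption 1.

## 5 Hard Instances

The first instance shows that the error in Theorem 1 has the right order. It also shows that the condition on $\bar p\delta^2$ is necessary, apart from the factor $L^{3/2}$.

**Theorem 3 (Final error).** *For all $p\ge2$, $\gamma\in(0,1/2]$ and $\delta>0$, there is an instance with $m=2$, $d=3$, $k=1$, relative gap $\gamma$ and heterogeneity at most $\delta$, on which every trajectory of (1) satisfies*
$$\limsup_{t\to\infty}\operatorname{dist}(Z_t,U_1)\ge c\min\{1,\bar p\delta^2/\gamma\}.$$
*Here $c>0$ is absolute. The same holds for Algorithm 1 when $\tau$ is small enough.*

The second instance explains the choice of starting point.

**Theorem 4 (Alignment can trap a Gaussian start).** *Fix $p\ge2$ and $\eta\in(0,1)$. For every $n$ there is an instance with $m=3$, $k=1$ and $d=2n+1$ such that:*

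1. *All $M_i$ have top eigenvector $e_1$ with eigenvalue $1$, and their other eigenvalues are at most $\eta$. In particular, $\delta\le\eta$.*
2. *From a Gaussian start, iteration (1) satisfies $\operatorname{dist}(Z_t,e_1)\to1$, with probability tending to $1$ as $n\to\infty$.*
3. *Without alignment, that is, with $O^{(i)}=1$ and $\operatorname{orth}(y)=y/\|y\|$, the iteration converges to $\pm e_1$ almost surely.*

Thus some dependence on $d$ in the assumption of Li et al. (2021) is unavoidable for their initialization. Since $k=1$, Theorem 4 applies equally to sign-fixing.

## 6 Discussion

**Choice of $p$.** For a target error $\epsilon\gtrsim\delta^2/\gamma$, Theorems 1 and 3 show that the largest safe value of $\bar p$ is $\min\{1/\gamma,\ \gamma\epsilon/\delta^2\}$, up to logarithms. This choice takes $\widetilde O(1+\delta^2/(\gamma^2\epsilon))$ rounds.

**Local sample size.** Suppose each worker holds $s$ uniformly sampled rows, and that the row coherence and $\sigma_1/\sigma_k$ are bounded. Lemma 2 of Li et al. (2021) gives $\delta^2=\widetilde O(d/s)$ with high probability. So $s=\widetilde\Omega(\bar pd/\gamma)$ suffices for Assumption 1, whereas the same lemma needs $s\gtrsim\kappa^2kd^2/\gamma^2$ to verify their assumption. With the other parameters fixed, the final error improves from $\widetilde O(\sqrt{m/n})$ to $\widetilde O(m/n)$.

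**Limits.** We do not know whether the powers of $L$ are necessary, or whether a single perturbation suffices. We do not treat sign-fixing for $k>1$. Theorem 3 concerns LocalPower only, and is not a lower bound for all distributed algorithms.

## 7 Conclusion

Local power iterations remain useful when the local eigenspaces are wrong. With a suitable start and tiny perturbations, the ratio $\bar p\delta^2/\gamma$ governs both the success of LocalPower and its final error in the worst case. The reason is that local iterations create noise that is of second order and varies smoothly with the iterate.

## References

- Aguié, P., Even, M., Massoulié, L. (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.
- Balcan, M.-F., Du, S., Wang, Y., Yu, A. (2016). An improved gap-dependency analysis of the noisy power method. COLT.
- Charisopoulos, V., Benson, A., Damle, A. (2021). Communication-efficient distributed eigenspace estimation. SIAM J. Math. Data Sci.
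- Charles, Z., Konečný, J. (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. arXiv:2103.05032.
- Chen, X., Lee, J., Li, H., Yang, Y. (2022). Distributed estimation for principal component analysis: an enlarged eigenspace analysis. JASA.
- Criscitiello, C., Boumal, N. (2019). Efficiently escaping saddle points on manifolds. arXiv:1906.04321.
- Davis, D., Díaz, M., Drusvyatskiy, D. (2021). Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. arXiv:2106.09815.
- Fan, J., Wang, D., Wang, K., Zhu, Z. (2019). Distributed estimation of principal eigenspaces. Ann. Statist.
- Garber, D., Shamir, O., Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. ICML.
- Guo, X., Li, X., Chang, X., Wang, S., Zhang, Z. (2021). FedPower: privacy-preserving distributed eigenspace estimation. arXiv:2103.00704.
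- Hardt, M., Price, E. (2014). The noisy power method: a meta algorithm with applications. NeurIPS.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S., Jordan, M. (2017). How to escape saddle points efficiently. ICML.
- Jin, C., Netrapalli, P., Ge, R., Kakade, S., Jordan, M. (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. J. ACM.
- Li, X., Wang, S., Chen, K., Zhang, Z. (2021). Communication-efficient distributed SVD via local power iterations. ICML. arXiv:2002.08014.
- Mangold, P., Durmus, A., Dieuleveut, A., Samsonov, S., Moulines, E. (2024). Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389.
- Sun, Y., Flammarion, N., Fazel, M. (2019). Escaping from saddle points on Riemannian manifolds. arXiv:1906.07355.
- Wang, M. (2026). Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057.

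# Appendix

## A Proof for Section 4

### A.1 Useful Lemmas

In A.1–A.3 we work in the setting of Theorem 2, and constants $C$ depend only on $\alpha$. Put
$$\psi(s)=\frac{1+s}{1-s},\qquad\lambda(P)=-a(P)-b(P).$$
Then $B=\psi(S)$, $\psi(-s)=1/\psi(s)$ and $(\log\psi)'\ge2$. The Ritz values and Ritz vectors of a subspace are the eigenvalues and eigenvectors of the compression of $S$ to it. We write $S_P$ for the compression to $\operatorname{ran}P$.

**Duality.** We have $(B\operatorname{ran}P)^\perp=B^{-1}\ker P$. Hence replacing $(B,S,P,k)$ by $(B^{-1},-S,P^\perp,d-k)$ preserves the setting and exchanges $a$ and $b$. A tilde marks the dual of an object.

**Lemma 1 (Basin).** *Let $e(P)=\|P-P_*\|$. If $\lambda(P)<g$, then $e(P)<\sqrt3/2$. If $e(P)\le\sqrt3/2$, then $P\in\Omega_{1/4}$ and $e(\Phi_0(P))\le(1-g/3)e(P)$.*

*Proof.* Write $e(P)=\sin\theta$, and suppose that $\theta\ge\pi/3$. Principal vectors give unit vectors $u\in\operatorname{ran}P_*$ and $v\in\ker P_*$ with
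$$u\cos\theta+v\sin\theta\in\operatorname{ran}P,\qquad-u\sin\theta+v\cos\theta\in\ker P.$$
Testing on these vectors gives $\lambda(P)\ge-\cos(2\theta)(\mathcal R(u)-\mathcal R(v))\ge g$. This proves the first claim.

If $\theta\le\pi/3$, then $a(P),b(P)\ge g\cos^2\theta-\sin^2\theta>-3/4$. An exact step multiplies $\tan\theta$ by at most $\psi(g)^{-2}\le e^{-4g}$. It therefore multiplies $\sin\theta$ by at most
$$(\sin^2\theta+e^{8g}\cos^2\theta)^{-1/2}\le(1+2g)^{-1/2}\le1-g/3.\qquad∎$$

The next lemma shows that noise lowers a Rayleigh quotient only at second order.

**Lemma 2 (One vector).** *Let $x$ be a unit vector. Put $\hat x=Bx/\|Bx\|$, $s=\psi^{-1}(\|Bx\|)$ and $G=\mathcal R(\hat x)-\mathcal R(x)$. Then*
$$\mathcal R(x)\le s\le\mathcal R(x)+G,\qquad G\ge(1-|s|)\|\hat x-x\|^2.$$
*Moreover, every unit vector $y$ satisfies $\mathcal R(y)\ge\mathcal R(x)+G/2-6\|y-\hat x\|^2$.*

*Proof.* The function $\psi^2$ is convex and increasing. Jensen's inequality gives $\|Bx\|\ge\psi(\mathcal R(x))$ and $\|Bx\|^{-1}=\|B^{-1}\hat x\|\ge\psi(-\mathcal R(\hat x))$. These are the bounds on $s$.

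The relation $\psi(S)x=\psi(s)\hat x$ rearranges to
$$(S-sI)(\hat x+x)=(I-sS)(\hat x-x).$$
Taking the inner product with $\hat x-x$ gives $G=(\hat x-x)^\top(I-sS)(\hat x-x)$, which implies the bound on $G$.

In an eigenbasis of $S$, corresponding coordinates of $x$ and $\hat x$ have the same sign. Hence $\|(S-sI)\hat x\|^2\le\|(I-sS)(\hat x-x)\|^2\le2G$. With $e=y-\hat x$,
$$\mathcal R(y)-\mathcal R(\hat x)=2e^\top(S-sI)\hat x+e^\top(S-sI)e\ge-2\sqrt{2G}\,\|e\|-2\|e\|^2\ge-G/2-6\|e\|^2.\qquad∎$$

### A.2 One Window

Fix a small constant $\varepsilon>0$, depending only on $\alpha$. The constants $C$ in this subsection do not depend on $\varepsilon$. For a window of $T$ rounds, put
$$h=\varepsilon/T,\qquad\beta=h^{-1}\log(d/\varepsilon),\qquad\Delta=12\nu^2T+3\tau,\qquad\Psi(P)=\operatorname{tr}e^{-\beta S_P}.$$
Let $Q=ZZ^\top$ be the projector at the start of the window. Let $P_0$ be its perturbation, so that $\|P_0-Q\|\le\tau$, and let $P_{t+1}=\Phi(P_t)$. We assume
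$$\beta\Delta\le\varepsilon/100,\qquad a(Q),b(Q)\ge-1+3\alpha/2.\tag{2}$$
In particular, $\Delta\le h$, $\nu T\le\sqrt\varepsilon$ and $\tau\le\varepsilon$. Define
$$R_t=B^{-1}\Phi_0(P_t)=(BP_t)^\dagger,\qquad r=1/\psi(a(Q)-\Delta),\qquad K=r^{-T}R_0R_1\cdots R_{T-1}.$$
The matrix $K$ traces a vector backward through the window.

**Lemma 3 (Almost monotonicity).** *For every perturbation, $a(P_t)\ge a(Q)-\Delta$ and $b(P_t)\ge b(Q)-\Delta$ for $0\le t\le T$. In particular, the window stays in $\Omega_\alpha$. Also $\|R_t\|\le r$. The map $QK$ is a bijection from $\operatorname{ran}P_T$ to $\operatorname{ran}Q$ that increases $\mathcal R$ by at most $\Delta$. Consequently, $\Psi(P_T)\le e^{\beta\Delta}\Psi(Q)$.*

*Proof.* Take a nonzero $y_{t+1}\in\operatorname{ran}P_{t+1}$, and let $y_t=R_ty_{t+1}\in\operatorname{ran}P_t$. Then $By_t=\Phi_0(P_t)y_{t+1}$. This vector is nonzero, and after normalization it lies within $\sqrt2\nu$ of $y_{t+1}/\|y_{t+1}\|$. Let $G_t$ and $s_t$ be the quantities of Lemma 2 for $y_t/\|y_t\|$. That lemma gives
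$$\mathcal R(y_{t+1})\ge\mathcal R(y_t)+G_t/2-12\nu^2.\tag{3}$$
Likewise, applying $Q$ to a nonzero vector of $\operatorname{ran}P_0$ moves its normalization by at most $\sqrt2\tau$. This changes $\mathcal R$ by at most $3\tau$.

Induction and duality now give the bounds on $a$ and $b$ and the claim about $QK$. The min-max principle gives the bound on $\Psi$. Finally, Lemma 2 gives $\|Bx\|\ge\psi(a(P_t))\|x\|$ on $\operatorname{ran}P_t$, so $\|R_t\|\le r$. ∎

Fix an orthonormal Ritz basis of $\operatorname{ran}Q$. Draw $v$ from it with probability $e^{-\beta\mathcal R(v)}/\Psi(Q)$. Independently, draw $u\in\ker Q$ by the dual rule. These distributions depend on $Q$ but not on the perturbation.

**Lemma 4 (A stalled potential fixes the unstable directions).** *Suppose that $\lambda(Q)\ge0$. For every perturbation with $\Psi(P_T)\ge(1-\varepsilon)\Psi(Q)$,*
$$\mathbb E_v\|Kv-v\|+\mathbb E_v\|P_T^\perp v\|\le C\sqrt\varepsilon.$$

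*Proof.* Write $a=a(Q)$. By (2) and $\lambda(Q)\ge0$, we have $|a|\le1-3\alpha/2$. Let $V$ be spanned by the Ritz vectors of $\operatorname{ran}P_T$ whose Ritz values are at most $a+h$.

We first show that $K$ is close to the identity on $V$. Take a nonzero $y_T\in V$, and set $y_t=R_ty_{t+1}$. We have $\mathcal R(y_T)\le a+h$ and $\mathcal R(y_0)\ge a-3\tau$. Thus (3) and Lemma 2 give
$$\sum_{t<T}G_t\le4h,\qquad a-\Delta\le s_t\le a+6h.$$
For small $\varepsilon$ it follows that $|s_t|\le1-\alpha$. By Lemma 2 and Cauchy–Schwarz,
$$\Big\|\frac{y_T}{\|y_T\|}-\frac{y_0}{\|y_0\|}\Big\|\le\sum_{t<T}\big(\sqrt{G_t/\alpha}+\sqrt2\nu\big)\le C\sqrt\varepsilon.$$
The lengths satisfy
$$r\ge\frac{\|y_t\|}{\|y_{t+1}\|}\ge\frac{\sqrt{1-\nu^2}}{\psi(s_t)}\ge re^{-Ch}.$$
Since $hT=\varepsilon$ and $Ky\in\operatorname{ran}P_0$, we obtain
$$\|Ky-y\|+\|QKy-y\|\le C\sqrt\varepsilon\,\|y\|\qquad(y\in V).\tag{4}$$

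We next show that $v$ is typically close to $V$. Let $V'=QKV\subset\operatorname{ran}Q$, and let $\Pi$ project onto $V'$. By Lemma 3 and min-max, each ordered Ritz value of $V'$ is at most the corresponding value of $V$ plus $\Delta$. Jensen's inequality in a Ritz basis of $V'$ gives
$$\Psi(Q)\,\mathbb E_v\|\Pi v\|^2=\operatorname{tr}(\Pi e^{-\beta S_Q})\ge e^{-\beta\Delta}\big(\Psi(P_T)-de^{-\beta(a+h)}\big).$$
Here $de^{-\beta(a+h)}=\varepsilon e^{-\beta a}\le\varepsilon\Psi(Q)$. Hence $\mathbb E_v\|v-\Pi v\|^2\le3\varepsilon$. By (4), the expected distance from $v$ to $V$ is at most $C\sqrt\varepsilon$. The lemma follows from (4), $\|K\|\le1$ and $V\subset\operatorname{ran}P_T$. ∎

**Lemma 5 (Escape).** *If $\lambda(Q)\ge L/T$, then with probability at least $1/6$ over the perturbation,*
$$\Psi(P_T)<(1-\varepsilon)\Psi(Q)\quad\text{or}\quad\tilde\Psi(P_T)<(1-\varepsilon)\tilde\Psi(Q).$$

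*Proof.* Fix $u$ and $v$. Let $H_t$ be the derivative of $P_t$ with respect to $\Xi$ in the unit direction $uv^\top Z$, and put $X_t=P_t^\perp H_tP_t$.

If $P$ projects onto the range of a full-column-rank matrix $Y$, then $P^\perp\dot PP=P^\perp\dot YY^\dagger$. Taking $Y=Z+\tau\Xi$ gives $\|X_0-\tau uv^\top\|\le C\tau^2$. The same formula gives $D\Phi_0(P_t)[H_t]=X'+X'^\top$, where
$$X'=\Phi_0(P_t)^\perp BX_tR_t=\tilde R_t^\top X_tR_t.$$
Note that
$$r\tilde r\ge\psi(-b(Q))/\psi(a(Q))\ge e^{2\lambda(Q)}\ge1.$$
Replacing $D\Phi_0$ by $D\Phi$ costs at most $\nu\|X_t\|$. Taking the off-diagonal block at $P_{t+1}$ instead of $\Phi_0(P_t)$ costs at most $2\nu\|X'\|$. Therefore
$$\|X_{t+1}-\tilde R_t^\top X_tR_t\|\le3\nu r\tilde r\|X_t\|.$$
We iterate this estimate and use $(1+3\nu)^T-1\le C\sqrt\varepsilon$. With $\Lambda=\tau(r\tilde r)^T$, the result is
$$\|X_T/\Lambda-\tilde K^\top uv^\top K\|\le C\sqrt\varepsilon.\tag{5}$$

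Define $f(\Xi)=\Lambda^{-1}\mathbb E_{u,v}[u^\top H_Tv]$. By (5), $|f|\le2$ for every $\Xi$, if $\varepsilon$ is small.

Suppose that neither conclusion of the lemma holds at $\Xi$. We have $u^\top H_Tv=u^\top X_Tv+v^\top X_Tu$, and the last term has modulus at most $2\Lambda\|P_T^\perp v\|$. Lemma 4, its dual and (5) give
$$f(\Xi)\ge\mathbb E_u[u^\top\tilde Ku]\;\mathbb E_v[v^\top Kv]-C\sqrt\varepsilon\ge1-C'\sqrt\varepsilon\ge3/4.$$

On the other hand, $u^\top H_Tv$ is a derivative, in a fixed unit direction, of the $C^1$ function $\Xi\mapsto u^\top P_Tv$. This function is bounded by $1$ on a unit ball of dimension $k(d-k)$. By the divergence theorem, the mean of its derivative has modulus at most $k(d-k)\le d^2$. Since $\Lambda\ge\tau e^{2L}\ge4d^2$, we get $\mathbb Ef\le1/4$.

If $q$ is the probability that neither conclusion holds, then $\frac34q-2(1-q)\le\frac14$. Thus $q\le9/11<5/6$. ∎

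### A.3 Proof of Theorem 2

We choose $\varepsilon$ as above, then $C_1$ large, then $c$ small. Let $J$ be the least integer with $2^J\ge4L/g$, and let $t_0$ be the number of rounds in phases $0,\dots,J$. Then $t_0\le16NL/g$. Also $J=O(L)$, because $\tau\le g$.

**First step: Check the window conditions.** For $T\le2^J$,
$$TL\Delta\le768\,\nu^2L^3/g^2+24\,\tau L^2/g\le768c^2+24c.$$
For small $c$ this gives $\beta\Delta\le\varepsilon/100$ and $2N\Delta\le L/T$. The sum of $\Delta$ over all these windows is $12\nu^2t_0+3\tau N(J+1)$, which is at most $\alpha/2$ for small $c$. By Lemma 3 and induction, (2) holds in each of them.

**Second step: Halve $\lambda$ in each phase.** Suppose that a phase with window length $T=2^j$ starts with $\lambda\le4L/T$. This is true for $j=0$. We claim that it ends with $\lambda\le2L/T$, except with conditional probability at most $e^{-N/72}$.

Let $\mathcal F=\log(\Psi\tilde\Psi)$, with the $\beta$ of this phase. Then
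$$\beta\lambda\le\mathcal F\le\beta\lambda+2\log d.$$
At the start, $\mathcal F\le4L\varepsilon^{-1}\log(d/\varepsilon)+2\log d<\varepsilon N/20$, by the choice of $C_1$. By Lemma 3, no window raises $\mathcal F$ by more than $\varepsilon/50$.

Call a window successful if it starts with $\lambda\le L/T$ or lowers $\mathcal F$ by at least $0.99\varepsilon$. By Lemmas 3 and 5, each window is successful with conditional probability at least $1/6$. The number of successes therefore dominates a $\operatorname{Binomial}(N,1/6)$ variable. By Hoeffding's inequality it is at least $N/12$, except with probability at most $e^{-N/72}$.

Assume there are that many successes. If some window starts with $\lambda\le L/T$, the phase ends with $\lambda\le L/T+2N\Delta\le2L/T$. Otherwise $\mathcal F$ falls by at least $\varepsilon N(0.99/12-1/50)>\varepsilon N/20$, and the phase ends with $\lambda<0$. This proves the claim.

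**Third step: Converge in the basin.** With probability at least $1-(J+1)e^{-N/72}\ge1-e^{-L^2}$, phase $J$ ends with $\lambda\le g/2$. After the next perturbation, $\lambda\le g/2+6\tau<g$. By Lemma 1, the error $e$ is then below $\sqrt3/2$.

Each later round, with or without a subsequent perturbation, replaces $e$ by at most $(1-g/3)e+\nu+\tau$. This preserves the bound $e\le\sqrt3/2$, and summing the geometric series proves the theorem. ∎

### A.4 One Round of LocalPower

Rescale all matrices so that $\sigma_k=1+\gamma/2$. Then $\sigma_{k+1}\le1-\gamma/2$, and $E_i=M_i-M$ has norm at most $2\delta$. Define
$$S_j(X)=I-2(I+X^j)^{-1}.$$
Take $B=M^p$, so that $S=S_p(M)$. Since $S_p(x)=\tanh(\frac p2\log x)$, we may take $g=\bar p\gamma/6$. Fix $\alpha=1/8$. All constants are now absolute.

**Lemma 6 (Perturbed powers).** *Let $1\le j\le p$, and let $E$ be a complex matrix with $\|E\|\le1/(4\bar p)$. Then $S_j(M+E)$ exists, and $\|S_j(M+E)-S_j(M)\|\le32\bar p\|E\|$.*

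*Proof.* We use the partial fractions
$$\frac1{1+x^j}=-\frac1j\sum_{\omega^j=-1}\frac{\omega}{x-\omega}.$$
The distance $d_\omega$ from $\omega$ to the spectrum of $M$ is at least $\max\{\gamma/2,|\arg\omega|/\pi\}\ge1/(2\bar p)$. Adding $E$ therefore changes the resolvent at $\omega$ by at most $2\|E\|/d_\omega^2$. Finally,
$$\frac1j\sum_\omega d_\omega^{-2}\le\frac2j\sum_{\ell\ge1}\max\{\gamma/2,\ell/j\}^{-2}\le\min\{4j,8/\gamma\}\le8\bar p.\qquad∎$$

**A formula for the image of a subspace.** To avoid condition numbers, we express a power step through $S_j$. For a symmetric idempotent $P$ and a matrix $W=WP$, both possibly complex, put
$$\pi(W,P)=W(W^\top W+I-P)^{-1}W^\top.$$
Transposes are taken without conjugation. Whenever it is defined, $\pi(W,P)$ is a symmetric idempotent with the same range as $W$. Also put
$$\Gamma(S',P)=P+2(I-P)(2P-I+S')^{-1}P,\qquad\mathcal T(S',P)=\pi(\Gamma(S',P),P).$$

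**Lemma 7 (Image formula).** *Whenever it is defined, $\mathcal T(S_j(X),P)$ has range $X^j\operatorname{ran}P$ and the same rank as $P$. If $P\in\Omega_\alpha$ and $1\le j\le p$, the two inverses in $\mathcal T$ at $(S_j(M),P)$ exist and have norm at most $2/\alpha$.*

*Proof.* Write $S'=S_j(X)$ and $D=(2P-I+S')^{-1}$. Then
$$(I+S')DP=\Gamma,\qquad(I-S')DP=2PDP-P,\qquad X^j(I-S')=I+S'.$$
Hence $\operatorname{ran}\Gamma\subset X^j\operatorname{ran}P$. Since $P\Gamma=P$, the ranks agree and equality holds.

Now let $X=M$. The eigenvalues of $S'$ have the same signs as those of $S$, and no larger moduli. Thus $I\pm S'\succeq(I\pm S)/2$. The symmetric part of $(2P-I)(2P-I+S')$ is
$$P(I+S')P+P^\perp(I-S')P^\perp\succeq(\alpha/2)I,$$
so $\|D\|\le2/\alpha$. Finally, $\Gamma^\top\Gamma+I-P\succeq I$. ∎

**Lemma 8 (LocalPower has smooth noise).** *If $\bar p\delta$ is below a small absolute constant, round (1) is well defined on $\Omega_\alpha$ and has smooth noise $C\bar p^2\delta^2$.*

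*Proof.* We may assume $\delta>0$. We replace $M_i$ by $M+\zeta E_i$, where $\zeta$ is complex and $|\zeta|\le\rho=c'/(\bar p\delta)$. Here $c'$ is a small constant, and the hypothesis allows us to assume $\rho\ge2$. For $P\in\Omega_\alpha$, define successively
$$\begin{aligned}
\Pi_i&=\mathcal T(S_{p-1}(M+\zeta E_i),P),&W_i&=\Pi_i\Pi_1\big(I-(\Pi_i-\Pi_1)^2\big)^{-1/2},\\
W&=\textstyle\sum_iw_iW_i,&\bar\Pi&=\pi(W,\Pi_1),\\
F&=\zeta\textstyle\sum_iw_iE_iW_i\,(W+I-\Pi_1)^{-1},\qquad&\Phi_\zeta(P)&=\mathcal T(S_1(M+F),\bar\Pi).
\end{aligned}$$
The inverse square root is given by its power series. Since $(\Pi_i-\Pi_1)^2$ commutes with $\Pi_1$, we have $W_i\Pi_1=W_i$.

*Uniform bounds.* At $\zeta=0$ we have $F=0$, and all of $\Pi_i,W_i,W,\bar\Pi$ equal the projector $P'$ onto $M^{p-1}\operatorname{ran}P$. Multiplication by $M^{p-1}$ reweights the spectral distribution of a vector by an increasing function, so it does not decrease $\mathcal R$. This fact and its dual give $P'\in\Omega_\alpha$. By Lemma 7, every inverse in the construction is bounded by a constant at $\zeta=0$, and $\Phi_0$ is the exact step for $M^p$.

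By Lemma 6, the inputs $S_{p-1}(M+\zeta E_i)$ and $\zeta E_i$ move by $O(c')$ on the disk $|\zeta|\le\rho$. The construction is a fixed number of sums, convex combinations, products, transposes, inverses and inverse square roots near $I$. The only other occurrence of $M$ is in $(I+M+F)^{-1}$, and $\|(I+M)^{-1}\|\le1$. For small $c'$, Neumann series therefore keep every inverse and every displayed matrix bounded on the disk. So $\Phi_\zeta(P)$ and its derivative in $P$ are holomorphic in $\zeta$, and the product rule gives
$$\|\Phi_\zeta(P)\|\le C,\qquad\|D\Phi_\zeta(P)[H]\|\le C\|H\|.\tag{6}$$

*The value at $\zeta=1$.* By Lemma 7, $\Pi_i=Z^{(i)}Z^{(i)\top}$, with full rank $k$. These projectors are within $O(c')$ of one another. The Procrustes solution is therefore unique and satisfies
$$Z^{(i)}O^{(i)}=\Pi_iZ^{(1)}(Z^{(1)\top}\Pi_iZ^{(1)})^{-1/2}=W_iZ^{(1)}.$$
Since $(W+I-\Pi_1)^{-1}W=\Pi_1$, we have $\sum_iw_iM_iW_i=(M+F)W$. By Lemma 7 again, this matrix has rank $k$, and $\Phi_1$ is round (1).

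*The derivative at $\zeta=0$.* Dots denote this derivative. Each $\dot\Pi_i$ is the same linear function of $E_i$, so $\sum_iw_i\dot\Pi_i=0$. Also $\dot W_i=\dot\Pi_iP'+P'\dot\Pi_1$, and hence $\dot W=P'\dot\Pi_1$.

Differentiating $\bar\Pi W=W$ gives $\dot{\bar\Pi}P'=(I-P')\dot W=0$. Because $\bar\Pi$ is a symmetric idempotent, it follows that $\dot{\bar\Pi}=0$. Finally, $\dot F=\sum_iw_iE_iP'=0$. Thus the $\zeta$-derivative of $\Phi_\zeta(P)$ vanishes at $0$ for every $P$, and so does that of $D\Phi_\zeta(P)[H]$.

By the Schwarz lemma, a holomorphic function $f$ on $|\zeta|\le\rho$ with $f'(0)=0$ satisfies $\|f(1)-f(0)\|\le2\rho^{-2}\sup\|f\|$. Applying this to both functions in (6) completes the proof. ∎

### A.5 Proof of Theorem 1

Either hypothesis makes $\bar p\delta$ small, because $\bar p\gamma\le1$. So Lemma 8 applies, with $\nu=C\bar p^2\delta^2$.

The starting projector $Q$ is a top-$k$ projector of $S_p(M_1)$. By Lemma 6, $\|S_p(M_1)-S\|\le64\bar p\delta$. Weyl's inequality gives
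$$a(Q),\ b(Q)\ge g-128\bar p\delta.$$
Hence $Q\in\Omega_{1/4}$. Under Assumption 1, Theorem 2 applies with $\alpha=1/8$ and $g=\bar p\gamma/6$, and gives the stated bound.

If $\delta\le c\gamma$, the same display gives $\lambda(Q)<0$, and also $\nu\le g/4$. The recursion in the third step of A.3 then applies from the first round, with $\tau=0$. ∎

## B Proof for Section 5

### B.1 Proof of Theorem 3

By decreasing $\delta$ if necessary, we may assume that $\bar p\delta^2\le c'\gamma$ for a small constant $c'$. Put $\mu=1-\gamma$ and $\varepsilon=\delta/2$. Take equal weights and
$$M_{1,2}=\begin{pmatrix}1&0&\pm\varepsilon\\0&\mu&\pm\varepsilon\\\pm\varepsilon&\pm\varepsilon&\mu\end{pmatrix}.$$
These matrices are positive semidefinite and lie within $\delta$ of $M=\operatorname{diag}(1,\mu,\mu)$.

Use coordinates $Z\propto(1,x,y)^\top$, and write the update of $x$ in one round as $x\mapsto\mu^px+f(x,y)$. By Lemmas 1 and 8, $f$ is $C\bar p^2\delta^2$-Lipschitz on the unit disk.

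We bound $f(0,0)$ from below. Write $M_1^je_1\propto(1,x_j,y_j)^\top$. Then $x_0=y_0=0$ and
$$x_{j+1}=\frac{\mu x_j+\varepsilon y_j}{1+\varepsilon y_j},\qquad y_{j+1}=\frac{\mu y_j+\varepsilon(1+x_j)}{1+\varepsilon y_j}.$$
By induction, $0\le y_j\le2\bar p\varepsilon<1$ and $0\le x_j\le2\bar p^2\varepsilon^2<1$ for $j\le p$. Worker 2 has the same iterates with the last coordinate negated. Its alignment sign is therefore $+1$, and $f(0,0)=x_p$.

Put $\mu'=\mu/(1+\gamma)$. Since $\varepsilon y_j\le\gamma$, we have $y_{j+1}\ge\mu'y_j+\varepsilon/2$ and $x_{j+1}\ge\mu'x_j+\varepsilon y_j/2$. Also $\mu'^{\,j}\ge1/9$ for $j\le1/\gamma$, and $\bar p\ge2$. Hence
$$f(0,0)\ge\frac{\varepsilon^2}4\sum_{j=0}^{p-2}(j+1)\mu'^{\,j}\ge2c_0\bar p^2\delta^2$$
for an absolute $c_0>0$. It follows that $f\ge c_0\bar p^2\delta^2$ on a disk of absolute radius around the origin.

A trajectory that is outside this disk infinitely often satisfies the theorem. For any other trajectory, the coordinate $x$ has lower limit at least
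$$\frac{c_0\bar p^2\delta^2}{1-\mu^p}\ge\frac{c_0\bar p\delta^2}{\gamma}.$$
Perturbations change $x$ by $O(\tau)$ per round. For small $\tau$, this at most halves the bound. ∎

### B.2 Proof of Theorem 4

**The instance.** Write a vector of $\mathbb R^d$ as $(x,W)$, with $x\in\mathbb R$ and $W\in\mathbb R^{2\times n}$. Take equal weights and
$$M_i(x,W)=(x,\ c_iv_iv_i^\top W),\qquad v_{1,2}=\big(\tfrac12,\pm\tfrac{\sqrt3}2\big)^\top,\qquad v_3=(1,0)^\top.$$
Here $(c_1,c_2,c_3)=\eta\,(\varepsilon,r\varepsilon,1)$. The parameters $\varepsilon\in(0,1/2]$ and $r\in[1/2,2]$ will be chosen independently of $n$.

Claim 1 is immediate. Without alignment, each round applies a positive combination of the $M_i^p$. This multiplies $\|W\|_F/|x|$ by at most $\eta^p$, which proves claim 3.

**Reduction to three variables.** Normalize $\|W\|_F=1$, and put $\xi=x^2$, $\Sigma=WW^\top$ and $q=p-1$. The local lengths and the alignment signs are
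$$\ell_i=(\xi+c_i^{2q}v_i^\top\Sigma v_i)^{1/2},\qquad o_i=\operatorname{sgn}\big(\xi+(c_1c_i)^q(v_1^\top v_i)(v_1^\top\Sigma v_i)\big).$$
Put $\chi=\sum_io_i/\ell_i$ and $K=\sum_io_ic_i^pv_iv_i^\top/\ell_i$. One round is the map
$$(\xi,\Sigma)\longmapsto\frac{(\chi^2\xi,\ K\Sigma K)}{\operatorname{tr}(K\Sigma K)}.\tag{7}$$
This map does not depend on $n$.

**The dynamics on $\xi=0$.** At $\Sigma=I/2$ all signs are $+1$. On a small closed ball $\mathcal N$ of symmetric trace-one matrices around $v_3v_3^\top$, the signs are $(+,-,+)$. In both cases the arguments of the sign function are nonzero. Moreover,
$$K/\eta=v_3v_3^\top/\sqrt{v_3^\top\Sigma v_3}+O(\varepsilon),$$
in the $C^1$ sense and uniformly in $r$.

As $\varepsilon\to0$, the map on $\xi=0$ therefore tends to the constant $v_3v_3^\top$. For small $\varepsilon$, it sends $I/2$ and $\mathcal N$ into the interior of $\mathcal N$, and it is a contraction on $\mathcal N$. Its fixed point $\Sigma_*$ depends continuously on $r$ and tends to $v_3v_3^\top$ as $\varepsilon\to0$.

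**Cancelling the signal.** At $(0,\Sigma_*)$,
$$(\eta\varepsilon)^q\chi\longrightarrow2-2r^{-q}\qquad\text{as }\varepsilon\to0.$$
The limit has opposite signs at $r=1/2$ and $r=2$. Fix a small $\varepsilon$, and use the intermediate value theorem to choose $r$ with $\chi(0,\Sigma_*)=0$.

Map (7) is smooth near $(0,\Sigma_*)$. The first row of its Jacobian there is zero, and the remaining diagonal block is a contraction. The fixed point is therefore attracting in all three variables.

The orbit of $(0,I/2)$ converges to this fixed point, and (7) is continuous near each point of that orbit. So the basin of attraction contains a neighborhood of $(0,I/2)$. By the law of large numbers, a Gaussian start lies in this neighborhood with probability tending to $1$. On that event $\xi\to0$, which proves claim 2. ∎

## C Related Work

The closest work is Li et al. (2021), who introduced round (1). Guo et al. (2021) refined the analysis to remove the factor $\kappa$, and added privacy and partial participation. Both treat local iterations as first-order noise in the noisy power method.

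The cancellation of first-order terms is known for one-shot averaging (Garber et al., 2017; Fan et al., 2019). Charisopoulos et al. (2021) proved an $O(\delta^2/\gamma^2)$ bound for one-shot Procrustes averaging when $\delta\lesssim\gamma$. That bound corresponds to the case $p\ge1/\gamma$ of Theorem 1, and we do not claim its order as new. Lemma 8 extends the cancellation to every $p$, to $\delta>\gamma$, and to the derivative of the round.

Methods based on shift-and-invert (Garber et al., 2017; Chen et al., 2022) use similarity differently and have no error floor. We do not claim that LocalPower needs fewer rounds than they do. For convex problems, the fixed-point bias of local updates is studied by Charles and Konečný (2021), Mangold et al. (2024) and Wang (2026). Alignment and saddle points do not arise there.

For bounded noise and a random start with $k$ columns, Hardt and Price (2014) require the noise in the target subspace to be of order at most the gap divided by $\sqrt{kd}$. Balcan et al. (2016) improved the gap dependence by using extra columns. Aguié et al. (2026) obtained the Hardt–Price conditions for the accelerated method and showed them to be tight for adversarial noise. Theorem 2 avoids the polynomial factor by assuming smoothness, at the price of small perturbations and extra logarithms.

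The use of occasional perturbations comes from the literature on escaping saddle points (Jin et al., 2017; Criscitiello and Boumal, 2019; Sun et al., 2019). Lemma 4 is in the spirit of the "improve or localize" principle (Jin et al., 2021). It localizes only the most unstable directions, and lets the rest of the subspace move. Davis et al. (2021) allow deterministic gradient errors, with a tolerance that carries a factor $d^{-1/2}$. In Theorem 2 the error may be far larger than the perturbation, and the number of iterations remains nearly linear in the inverse gap for every rank.
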